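# How Deep Wide Neural Networks Must Be to Achieve Optimality for Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Radhakrishnan, Belkin and Uhler constructed polynomial activation functions for which infinitely wide and infinitely deep networks are Bayes optimal classifiers of $d$-dimensional data. Their argument sends the depth $L$ to infinity before the sample size $n$. We determine how far the depth can be reduced. Trained to interpolation, these networks are optimal for all bounded densities if and only if $L\gg n^{2/d}/\log n$. On one fixed distribution we find the excess risk up to constant factors, for every sample size and every depth at which the network interpolates. Excess risk $\epsilon$ requires $e^{\Omega(1/\epsilon)}$ layers. The cause is a second singularity of the Neural Tangent Kernel, two orders stronger than the known one, which disappears in the infinite depth limit only at rate $1/L$. It is created by the earliest layers. Freezing them reduces the required depth to order $\log n$, and no choice of layerwise learning rates improves on this order or on the excess risk $1/\log n$. Finally, no depth chosen as a function of $n$ retains optimality for all densities, as infinite depth does.

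## 1 Introduction

Whether a neural network that fits noisy labels exactly can approach the smallest possible classification error is a basic question about overparameterized learning. Radhakrishnan, Belkin and Uhler [1] gave a positive answer for networks of infinite width and depth. For a centered activation with a nonzero linear component, they showed that the rescaled Neural Tangent Kernel (NTK) [2] converges with depth to a kernel that behaves like $\|x-\tilde x\|^{-\alpha}$ near the diagonal. When $\alpha$ equals the data dimension $d$, the network becomes a version of the Hilbert kernel estimate of Devroye, Györfi and Krzyżak [3], and is Bayes optimal. They asked what remains true for finite networks, and how many examples are needed.

The limiting classifier is now well understood. Mitra and Sire [4] showed that the Hilbert estimate has excess regression risk of order $1/\log n$ and excess classification risk $O(1/\sqrt{\log n})$. Barzilai, Kornowski and Shamir [5] proved that singular kernel smoothers of any order other than $d$ are inconsistent. These results do not address finite depth. There, one might expect $O(\log n)$ layers to suffice, since the normalized NTK Gram matrix approaches the identity exponentially fast [6, 7]. Lower bounds for kernel interpolation in fixed dimension [8, 9, 10, 11] do not settle the matter either. They concern regression, and the networks of [1] classify optimally while failing at regression.

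In this work, we show that the required depth is exponentially larger than the Gram matrix suggests. At depth $L$ and small distance $r$, the rescaled NTK has size
$$r^{-\alpha}+L^{-1}r^{-\alpha-2},$$
down to a cutoff exponentially small in $L$. The second term is invisible when $r$ is fixed and $L\to\infty$. However, a test point lies at distance about $n^{-1/d}$ from its nearest training example, and there the second term can decide the prediction. For polynomial activations, this leads to three regimes:

1. *Order $\alpha=d$:* the network is optimal exactly when $L\log n/n^{2/d}\to\infty$.
2. *Order $\alpha>d$:* the network is not optimal at any depth, for any layerwise learning rates.
3. *Order $d-2<\alpha<d$:* the network is not optimal at any depth. It passes directly from predictions that are too local to predictions that are too global.

For example, the cubic activation given in [1] for $d=2$ needs $L\gg n/\log n$ layers, and the activation for $d=1$ needs $L\gg n^2/\log n$.

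Our lower bounds include small depths, where the Gram matrix is badly conditioned and the network is not close to a kernel smoother. This range cannot be dismissed in advance, because other kernels with a narrow spike do interpolate consistently [11]. We handle it with estimates that hold for arbitrary point sets and use no bound on the smallest eigenvalue.

## 2 Taxonomy of Infinitely Wide Networks of Finite Depth

We keep the model of [1]. Inputs lie in $\mathcal S_+^d$, the part of the unit sphere $\mathcal S^d\subset\mathbb R^{d+1}$ with nonnegative coordinates, where $d\ge1$. Labels are $\pm1$. The network is fully connected and infinitely wide, with $L\ge1$ hidden layers and no biases.

Throughout, the activation $\phi$ is a nonlinear polynomial with $\mathbb E\phi(G)=0$, $\mathbb E\phi(G)^2=1$ and $\mathbb E\phi'(G)\ne0$ for $G\sim\mathcal N(0,1)$. Its dual activation [12] is $f(z)=\mathbb E[\phi(G)\phi(G')]$, for standard Gaussians with correlation $z$. Thus
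$$f(z)=\sum_{k=1}^Dp_kz^k,\qquad p_k\ge0,\quad p_1,p_D>0,\quad D\ge2,\quad f(1)=1 .$$
We set
$$a=f'(0)\in(0,1),\qquad b=f'(1)\in(1,D),\qquad \alpha=-\frac{2\log a}{\log b}.$$
All activations in [1, Corollary 1] are of this form and have $\alpha=d$.

Let $f_j$ be the $j$-th iterate of $f$, with $f_0(z)=z$. For $z=\langle x,\tilde x\rangle$, weight layer $i\in\{0,\dots,L\}$ contributes
$$H_i(z)=f_i(z)\prod_{j=i}^{L-1}f'(f_j(z)) \tag{1}$$
to the NTK [1, 2]. Training layer $i$ with learning rate $\lambda_i\ge0$, not all zero, gives the kernel and classifier
$$K^{(L)}=\sum_{i=0}^L\lambda_iH_i,\qquad m_{n,L}(x)=\operatorname{sign}\Big(y\,\big(K_n^{(L)}\big)^{-1}K^{(L)}(X,x)\Big). \tag{2}$$
Here $X$ and $y$ are the inputs and labels of $n$ independent examples, and $K_n^{(L)}$ is their Gram matrix. *Standard training*, as in [1], means that all $\lambda_i=1$.

The determinant of $K_n^{(L)}$ is a polynomial in the inputs, so it vanishes either identically or almost nowhere. In the first case the network is too small to fit arbitrary labels and (2) is undefined. In the second we say that the network *interpolates*. All our statements about (2) concern networks that interpolate.

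**Definition.** The **effective depth** of the network is
$$\Lambda=\frac{\sum_i\lambda_i}{\sum_i\lambda_ib^{-i}}\in[1,b^L].$$
The **excess risk** $\mathcal E_{n,L}$ is the misclassification probability of $m_{n,L}$, averaged over the training set, minus the Bayes risk. A sequence of networks, one for each $n$, is **optimal** if its excess risk tends to $0$ for every distribution whose inputs have a bounded density on $\mathcal S^d_+$.

Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $\phi$ and $d$. Standard training has $\Lambda\asymp L$. Our first result describes the kernel uniformly in depth and distance.

**Theorem 1.** *For $x,\tilde x\in\mathcal S^d_+$, let $s=\max\{\|x-\tilde x\|,b^{-L/2}\}$. For all depths and learning rates,*
$$\frac{K^{(L)}(x,\tilde x)}{a^L\sum_i\lambda_i}\asymp\langle x,\tilde x\rangle\left(\frac1{s^{\alpha}}+\frac1{\Lambda s^{\alpha+2}}\right).$$

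The first term is the singularity found in [1, Theorem 1]. To measure the effect of the second, let $e=(1,\dots,1)/\sqrt{d+1}$ and $v(x)=\langle e,x\rangle$. For $0<\delta\le1/2$, let $P_\delta$ be the distribution with uniform inputs on $\mathcal S^d_+$ and
$$\mathbb E[Y\mid X=x]=\delta v(x).$$
This is an easy learning problem. Since $v\ge(d+1)^{-1/2}$ on $\mathcal S_+^d$, the Bayes classifier is constant and majority vote has exponentially small excess risk.

### Regime 1 ($\alpha=d$) networks are optimal exactly beyond depth $n^{2/d}/\log n$.

Define
$$\Delta(n,\Lambda)=\left(1+\frac{\Lambda\log n}{n^{2/d}}\right)^{-\frac d{d+2}}+\frac1{\log n}.$$

**Theorem 2.** *Let $\alpha=d$ and use standard training. There is $\delta=\delta(\phi,d)>0$ such that, under $P_\delta$, for all $n\ge2$ and every depth at which the network interpolates,*
$$\mathcal E_{n,L}\asymp\Delta(n,L).$$
*Moreover, networks of depths $L_n$ are optimal if and only if $L_n\log n/n^{2/d}\to\infty$.*

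**Corollary 1.** *In the setting of Theorem 2, for all sufficiently small $\epsilon$, excess risk at most $\epsilon$ under $P_\delta$ requires both $n\ge\exp(c/\epsilon)$ and $L\ge\exp(c/\epsilon)$.*

We next determine what can be gained by changing the learning rates.

**Theorem 3.** *Let $\alpha=d$, let $\delta$ be as in Theorem 2, and allow arbitrary learning rates.*

*(a) Under $P_\delta$, for all $n\ge2$, every interpolating network satisfies*
$$\mathcal E_{n,L}\gtrsim\Delta(n,\Lambda)+\min\{1,nb^{-dL/2}\}.$$

*(b) If $L\ge\frac5d\log_bn$, then $\mathcal E_{n,L}\lesssim\Delta(n,\Lambda)$ under $P_\delta$. A sequence of such networks is optimal whenever $\Lambda_n\log n/n^{2/d}\to\infty$.*

For instance, take $L=\lceil\frac5d\log_bn\rceil$ and freeze the layers $i<L/2$. Then $\Lambda\ge n^{5/(2d)}$, so the network is optimal and has excess risk $O(1/\log n)$ under $P_\delta$. By part (a), no learning rates improve the order of either the depth or the risk.

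At infinite depth, [1] needs no bound on the density. The next result shows that this feature is lost however quickly the depth grows.

**Proposition 1.** *For every $\alpha$ and every sequence of interpolating networks whose depths and learning rates are functions of $n$, there is a distribution with a density on $\mathcal S^d_+$ for which $\liminf_n\mathcal E_{n,L_n}>0$.*

### Regime 2 ($\alpha>d$) and Regime 3 ($d-2<\alpha<d$) networks are not optimal at any depth.

One might hope to compensate for a mismatch between $\alpha$ and $d$ by tuning the depth. For $\alpha>d-2$ this is impossible.

**Theorem 4.** *(a) If $\alpha>d$, there is $\delta>0$ such that $\mathcal E_{n,L}\gtrsim1$ under $P_\delta$, for all $n\ge2$ and every interpolating network with any learning rates.*

*(b) If $d-2<\alpha<d$, no sequence of interpolating networks with standard training is optimal.*

Since $\alpha>0$, Theorems 2 and 4 cover every activation in our class when $d\le2$.

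## 3 Outline of Proof Strategy for Theorems 1 and 2

The second singularity already appears for the piecewise linear map that [1] uses to explain the first. We insert that map into the full NTK formula.

**Lemma 1.** *Let $0<a<1<b$ and $z_*=\frac{b-1}{b-a}$. In (1), replace $f$ by the map equal to $az$ on $[0,z_*]$ and to $1-b(1-z)$ on $(z_*,1]$, with slope $a$ at $z_*$. For $z\in(z_*,1)$, write $z_i=f_i(z)$ and let $J$ be the first index with $z_J\le z_*$. Then, for $L\ge J$,*
$$\sum_{i=0}^LH_i(z)=a^{L-J}\Big((L-J+1)z_J+\sum_{i<J}z_ib^{J-i}\Big).$$

*Proof.* The slope along the orbit is $b$ before time $J$ and $a$ from then on. Hence $H_i=z_ib^{J-i}a^{L-J}$ for $i<J$, and $H_i=z_Ja^{i-J}a^{L-i}$ for $i\ge J$. ∎

For inputs at distance $r$, we have $b^J\asymp r^{-2}$ and $a^{-J}\asymp r^{-\alpha}$. Each late layer thus contributes about $a^Lr^{-\alpha}$, while the first layer contributes about $a^Lr^{-\alpha-2}$. Supplementary Information B extends this calculation to dual activations.

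Now let $\alpha=d$, and suppose the Gram matrix is nearly diagonal. After rescaling, the expected vote of the training set is of order $Ln\log n$. One mislabeled example at distance $r$ overturns it if $r^{-d-2}+Lr^{-d}$ is larger than this. Such an example exists with probability of order $nr^d$, which gives the two terms of $\Delta(n,L)$.

The main difficulty is to prove the lower bound without assuming a nearly diagonal Gram matrix. The output is a linear combination of the labels, and we show that the weight of one nearby label is at least a constant times the mean of the output. There are two cases, according to the width $b^{-L/2}$ of the kernel's peak.

If the peak is narrower than the typical spacing $n^{-1/d}$, clusters of training points may still have very large interpolation coefficients. We collect these coefficients into matrices of rank at most $n$ and bound their nuclear norms, which are insensitive to clustering (Supplementary Information C). The first step is a version of Vybíral's inequality [13], which states that $M\circ M\succeq\frac1n\mathbf 1\mathbf 1^\top$ for every real $n\times n$ correlation matrix $M$.

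If the peak is wider, we use the branching process interpretation of compositional kernels [14] to control the spectrum. The feature map, projected away from the training data, is then close to a polynomial of degree $O(n^{1/d})$. The classical relation between the length of a spherical curve and the zeros of a random polynomial [15] shows that its direction varies slowly. This forces a large weight on a nearby label (Supplementary Information D).

## 4 Discussion

We determined the depth at which the networks of [1] become optimal, and found their excess risk on a fixed distribution at every interpolating depth.

**Fitting versus Classifying.** Logarithmic depth makes the Gram matrix nearly diagonal, so that the training data are easy to fit [6]. Under standard training, optimal classification requires polynomial depth. Convergence of the NTK at fixed pairs of inputs does not reveal this gap.

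**The Cost of Training Early Layers.** Two nearby inputs separate exponentially during the first layers, and the product of their gradients is amplified at the same rate. Training those layers therefore makes the predictor more local. The effective depth $\Lambda$ quantifies this effect for every choice of learning rates.

**Scope.** We work at infinite width, with a fixed polynomial activation and no regularization. We make no claim about optimality for $\alpha\le d-2$, where the stronger singularity has order at most $d$. Our bounds also do not restrict activations that change with $n$, such as those of [11]. The width needed to realize these classifiers is a natural next question.

# Supplementary Information

## A Preliminaries on the Sphere and Dot-Product Kernels

Let $\sigma$ and $\sigma_+$ be the uniform probability measures on $\mathcal S^d$ and $\mathcal S^d_+$. Distances are Euclidean. Let $\nu_r$ be $\sigma\otimes\sigma$ conditioned on $\|x-x'\|\le r$. Both marginals of $\nu_r$ equal $\sigma$.

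**Caps.** A cap of radius $r\le2$ has measure $\asymp r^d$. If its center lies in $\mathcal S^d_+$, at least a fraction $2^{-d-1}$ of it lies in $\mathcal S^d_+$, because taking absolute values of coordinates does not increase the distance to the center. In particular, $\nu_r(\mathcal S^d_+\times\mathcal S^d_+)\ge4^{-d-1}$.

**Tensor powers.** For $k\ge0$ and $\zeta\in(\mathbb R^{d+1})^{\otimes k}$,
$$\int\langle\zeta,x^{\otimes k}\rangle^2\,d\sigma(x)\lesssim(k+1)^{-d/2}\|\zeta\|^2. \tag{3}$$
Indeed, $\int x^{\otimes k}(x^{\otimes k})^\top d\sigma$ has the same nonzero eigenvalues as the integral operator with kernel $\langle x,x'\rangle^k$. By Schur's test, they are at most $\int|\langle x,x'\rangle|^kd\sigma(x')\lesssim(k+1)^{-d/2}$.

**Spherical harmonics.** The harmonics of degree $j$ have dimension $N_j\asymp(j+1)^{d-1}$. A polynomial dot-product kernel expands as $\sum_j\mu_jN_jQ_j(z)$. Here $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$, and $\mu_j$ is the eigenvalue on degree $j$ in $L^2(\sigma)$. We have $zQ_0=Q_1$ and
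$$zQ_j=\frac{j+d-1}{2j+d-1}Q_{j+1}+\frac j{2j+d-1}Q_{j-1}\qquad(j\ge1). \tag{4}$$
The eigenvalue $\mu_{k,j}$ of $z^k$ vanishes unless $k-j$ is even and nonnegative. In that case, for fixed $k$, it is proportional to $1/\big[(\frac{k-j}2)!\,\Gamma(\frac{k+j+d+1}2)\big]$; see [16]. Hence
$$\frac{\mu_{k,j+2}}{\mu_{k,j}}=\frac{k-j}{k+j+d+1}\le\exp(-j/k). \tag{5}$$
In particular, $\mu_{j+2}\le\mu_j$ for every kernel with nonnegative coefficients.

**Anti-concentration.** There is an absolute constant $t_0>0$ such that, for independent signs $Y_i$ with $|\mathbb EY_i|\le1/2$ and any vector $w\ne0$,
$$Z=\sum_iw_i(Y_i-\mathbb EY_i)\quad\text{satisfies}\quad\mathbb P(Z<-t_0\|w\|)\ge t_0. \tag{6}$$
To see this, note that $\mathbb EZ^2\asymp\|w\|^2$ and $\mathbb EZ^4\lesssim\|w\|^4$. Hölder's inequality gives $\mathbb EZ_-=\frac12\mathbb E|Z|\gtrsim\|w\|$. Now apply the Paley–Zygmund inequality to $Z_-$.

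## B Proof of Theorem 1 and Consequences for the Kernel

*Proof of Theorem 1.* Let $z=\langle x,\tilde x\rangle$ and $z_j=f_j(z)$, so that $s^2\asymp\max\{1-z,b^{-L}\}$. It suffices to prove
$$H_i(z)\asymp z\,a^Ls^{-\alpha}(1+b^{-i}s^{-2}) \tag{7}$$
and sum with weights $\lambda_i$.

First let $z\le1/2$, so that $s\asymp1$. Convexity gives $z_{j+1}\le2f(1/2)z_j$, where $2f(1/2)<1$. Thus $\sum_jz_j\lesssim1$. Both $f(t)/t$ and $f'(t)$ lie in $[a,a+Ct]$ for $t\in(0,1]$. Therefore
$$z_i\asymp a^iz,\qquad\prod_{j=i}^{L-1}f'(z_j)\asymp a^{L-i}, \tag{8}$$
which proves (7).

Now let $z>1/2$. Let $J$ be the first index with $z_J\le1/2$, or $J=L$ if there is no such index up to $L$. For $j<J$, convexity gives $1-z_{j+1}\ge2(1-f(1/2))(1-z_j)$, and the factor exceeds $1$. Thus $\sum_{j<J}(1-z_j)\lesssim1$. Also,
$$\max\{a,b-C(1-z_j)\}\le f'(z_j)\le b,\qquad f'(z_j)(1-z_j)\le1-z_{j+1}\le b(1-z_j).$$
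It follows that $\prod_{j=i}^{J-1}f'(z_j)\asymp b^{J-i}$ for $i\le J$, and that $1-z_J\asymp b^J(1-z)$.

If $J<L$, then $1-z\asymp b^{-J}$. If $J=L$, then $1-z\lesssim b^{-L}$. In both cases $s^2\asymp b^{-J}$. Since $z_i\ge f(1/2)$ for $i\le J$, applying (8) from time $J$ when $J<L$ gives
$$H_i(z)\asymp a^{L-J}(1+b^{J-i})\qquad(0\le i\le L).$$
Finally, $a^{-J}=b^{J\alpha/2}\asymp s^{-\alpha}$, which gives (7). ∎

From now on we use the normalized kernel
$$K(z)=\frac{K^{(L)}(z)}{K^{(L)}(1)}=\sum_{k=1}^{D^L}c_kz^k,\qquad c_k\ge0,\quad\sum_kc_k=1,$$
which defines the same classifier. Its eigenvalues are denoted by $\mu_j$. Set
$$\rho=b^{-L/2},\qquad h=n^{-1/d},\qquad\kappa(r)=\rho^{\alpha+2}\big(r^{-\alpha-2}+\Lambda r^{-\alpha}\big).$$
Since $H_i(1)=b^{L-i}$ and $a^L=\rho^\alpha$, Theorem 1 says that, for $\langle x,x'\rangle\ge0$,
$$K(x,x')\asymp\langle x,x'\rangle\,\kappa(\max\{\|x-x'\|,\rho\}). \tag{9}$$
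We will also use
$$1\le\kappa(\rho)\le2,\qquad(s/r)^\alpha\le\frac{\kappa(r)}{\kappa(s)}\le(s/r)^{\alpha+2}\quad(r\le s). \tag{10}$$

**Lemma 2.** *(i) For $m\ge1$, $\sum_{k\le m}c_k\lesssim\kappa(m^{-1/2})$.*

*(ii) The odd coefficients of $K$ have sum $\gtrsim1$. The even coefficients either all vanish or have sum $\gtrsim1$.*

*(iii) $\max_j\mu_j\lesssim\mu_1$.*

*Proof.* For (i), use $\sum_{k\le m}c_k\le2K(1-\frac1{2m})$ and (9).

If $f$ is odd, so is $K$, and (ii) is immediate. Otherwise, $f$ and $f'$ both contain monomials of each parity. There is then $\gamma<1$ with $|f(-z)|\le\gamma f(z)$ and $|f'(-z)|\le\gamma f'(z)$ on $[1/2,1]$. For $i\ge1$, convexity gives $|f_i(-z)|\le f_{i-1}(\gamma f(z))\le\gamma f_i(z)$. The term $H_0$ contains the factor $f'(z)$. Hence $|K(-z)|\le\gamma K(z)$ on $[1/2,1]$, and $z=1$ gives (ii).

In both cases, $K(z)-K(-z)$ is nonnegative on $[0,1]$ and is $\gtrsim K(z)$ on $[1/2,1]$. Let $T$ be a coordinate of a uniform point on $\mathcal S^d$. By the Funk–Hecke formula and the monotonicity of $K$ on $[0,1]$,
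$$\mu_1=\mathbb E[TK(T)]\gtrsim\mathbb E[K(T)\mathbf 1_{T\ge1/2}]\gtrsim\mathbb EK(|T|)\ge\max_j\mu_j.\qquad∎$$

## C Bounds on Interpolants for Arbitrary Point Sets

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\mathcal S^d$, and write $K_x=K(x,\cdot)$. Fix any set $U\subset\mathcal S^d$ of at most $n$ points. Let $\Pi$ be the orthogonal projection onto the span of $\{K_u:u\in U\}$. Define
$$g=\Pi v,\qquad R(x,x')=K(x,x')-\langle\Pi K_x,\Pi K_{x'}\rangle_{\mathcal H}.$$
Thus $g$ is the minimum norm interpolant of the linear function $v$ on $U$. Lemma 2(iii) gives
$$\|g\|_{L^2(\sigma)}^2\le\big(\max_j\mu_j\big)\|v\|_{\mathcal H}^2=\frac{\max_j\mu_j}{\mu_1}\|v\|^2_{L^2(\sigma)}\lesssim1. \tag{11}$$
For deep networks we need a much smaller bound at typical points. Put $r_j=2^{-j}$ for $j\ge0$, and
$$\Sigma=n\sum_{j:\,r_j\ge h}r_j^d\,\kappa(r_j).$$
The last term of the sum shows that $\Sigma\gtrsim\kappa(h)$.

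**Lemma 3.** *For every $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon,\phi,d$, such that outside a set of $\sigma$-measure at most $\epsilon$,*
$$\|\Pi K_x\|_{\mathcal H}^2\le C_\epsilon\,\kappa(h)\qquad\text{and}\qquad|g(x)|\le C_\epsilon\min\{1,\Sigma\}.$$

*Proof.* **Step 1: Projections of tensor powers.** Let $\Pi_k$ project onto $V_k=\operatorname{span}\{u^{\otimes k}:u\in U\}$, and let $\chi_k(x)=\|\Pi_kx^{\otimes k}\|^2\le1$. Applying (3) to an orthonormal basis of $V_k$ gives $\int\chi_k\,d\sigma\lesssim n(k+1)^{-d/2}$.

Fix an integer $q$ with $qd/2>\alpha+2$, and define
$$I_j=\{k:4^j\le k<4^{j+1}\},\qquad m_j=\lfloor4^j/(4q)\rfloor,\qquad\omega_j=\min\{1,r_j/h\}^{qd/2}.$$
Then $\int\chi_{m_j}d\sigma\lesssim(r_j/h)^d$. For each $j$ with $r_j<h$, apply Markov's inequality at a large multiple of $(r_j/h)^{d/2}$. The exceptional measures form a geometric series. So, outside a set $\Omega$ of measure at most $\epsilon/2$,
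$$\chi_{m_j}(x)^q\le C_\epsilon\omega_j\qquad\text{for all }j\ge0. \tag{12}$$
Splitting at $r_j=h$ and using (10), we also have
$$\sum_j\omega_j\kappa(r_j)\lesssim\kappa(h),\qquad n\sum_j\omega_jr_j^d\kappa(r_j)\lesssim\Sigma. \tag{13}$$

**Step 2: The first bound.** Identify $K_x$ isometrically with $\bigoplus_k\sqrt{c_k}\,x^{\otimes k}$. The span of the $K_u$ lies in $\bigoplus_kV_k$, so $\|\Pi K_x\|^2\le\sum_kc_k\chi_k(x)$. For $k\in I_j$, the space $V_k$ lies in the range of $\Pi_{m_j}^{\otimes q}\otimes\mathrm{Id}$, so $\chi_k\le\chi_{m_j}^q$. The first bound now follows outside $\Omega$ from Lemma 2(i), (12) and (13).

**Step 3: Nuclear norms.** Write $g=\sum_u\beta_uK_u$, and define
$$T_k=\sum_u\beta_u\,u^{\otimes\lceil k/2\rceil}\big(u^{\otimes\lfloor k/2\rfloor}\big)^\top,\qquad F_k(x)=\sum_u\beta_u\langle u,x\rangle^k.$$
Then $g=\sum_kc_kF_k$ and $\|g\|_{\mathcal H}^2=\sum_kc_k\|T_k\|_F^2$. Each $T_k$ has rank at most $n$, so its nuclear norm satisfies $\|T_k\|_*^2\le n\|T_k\|_F^2$.

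Since every $u$ is a unit vector, $\langle T_k,A\rangle=\langle T_{k+2},A\otimes\mathrm{Id}\rangle$ for every matrix $A$ of the size of $T_k$. Duality with the operator norm gives $\|T_k\|_*\le\|T_{k+2}\|_*$. With $\bar c_k=c_k+c_{k+2}+\cdots$, we conclude that
$$\bar c_k\|T_k\|_*^2\le n\|g\|_{\mathcal H}^2.$$
On the other hand, $\|g\|_{\mathcal H}^2=\langle g,v\rangle_{\mathcal H}=\sum_u\beta_u\langle e,u\rangle\le\|T_1\|_*$. As $\bar c_1\gtrsim1$ by Lemma 2(ii), we get $\|g\|^2_{\mathcal H}\lesssim n$. Hence
$$\|T_k\|_*\lesssim n/\sqrt{\bar c_k}\qquad\text{whenever }c_k>0. \tag{14}$$
We omit terms with $c_k=0$ below.

Consider a parity class whose coefficients have total $A>0$, of which $B$ comes from $k<4^{j+1}$. Since $c_k/\sqrt{\bar c_k}\le2(\sqrt{\bar c_k}-\sqrt{\bar c_{k+2}})$, the sum of $c_k/\sqrt{\bar c_k}$ over these $k$ is at most $2(\sqrt A-\sqrt{A-B})\le2B/\sqrt A$. Lemma 2(i) and (ii) therefore give
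$$\sum_{k\in I_j}\frac{c_k}{\sqrt{\bar c_k}}\lesssim\kappa(r_j). \tag{15}$$

**Step 4: The second bound.** Fix $k\in I_j$ and $m=m_j$. Write $\lceil k/2\rceil=qm+s$ and $\lfloor k/2\rfloor=qm+s'$. Then $s,s'\ge0$ and $s+1,s'+1\ge k/4$. Multiplying $T_k$ on either side by $\Pi_m^{\otimes q}\otimes\mathrm{Id}$ leaves it unchanged. Thus
$$F_k(x)=(\hat x\otimes x^{\otimes s})^\top T_k\,(\hat x\otimes x^{\otimes s'}),\qquad\hat x=(\Pi_mx^{\otimes m})^{\otimes q},\qquad\|\hat x\|^2=\chi_m(x)^q.$$

Take a singular value decomposition $T_k=\sum_l\theta_l\zeta_l\zeta_l'^\top$. Let $\zeta_l[x]$ be the contraction of the last $s$ indices of $\zeta_l$ with $x^{\otimes s}$, and define $\zeta_l'[x]$ in the same way with $s'$. Then
$$|F_k(x)|\le\chi_m(x)^q\,W_k(x),\qquad W_k(x)=\sum_l\theta_l\|\zeta_l[x]\|\,\|\zeta'_l[x]\|.$$
Applying (3) to each coordinate of these contractions, followed by Cauchy–Schwarz, gives $\int W_k\,d\sigma\lesssim r_j^d\|T_k\|_*$. Combining (12)–(15),
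$$\int_{\Omega^c}|g|\,d\sigma\le C_\epsilon\,n\sum_j\omega_jr_j^d\sum_{k\in I_j}\frac{c_k}{\sqrt{\bar c_k}}\le C_\epsilon'\Sigma.$$
Markov's inequality, applied to this bound and to (11), completes the proof. ∎

## D Correlation of Nearby Inputs in Shallow Networks

Let $\tau(\ell)=\sum_{j>\ell}\mu_jN_j$. We first show that this spectral tail cannot remain nearly constant over a long range of degrees beyond $1/\rho$.

**Lemma 4.** *For every $\epsilon>0$ there is an integer $M$, depending only on $\epsilon,\phi,d$, such that $\tau((2M+1)\ell)\le\epsilon\,\tau(\ell)$ for all integers $\ell\ge1/\rho$.*

*Proof.* Let $\xi$ take the value $k$ with probability $c_k$, and let $\tau_k$ be the spectral tail of $z^k$. Then $\tau(\ell)=\mathbb E\tau_\xi(\ell)$ and $\tau_k\le1$.

**Upper tail of $\xi$.** For $0\le t\le1$, we have $f(1+t)\le1+bt(1+Ct)$ and $f'(1+t)\le b(1+Ct)$. Take $t=c\,b^{-L}$ with $c$ small. Induction gives, for $j\le L$,
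$$f_j(1+t)-1\le b^jt\exp\Big(2C\sum_{i<j}b^it\Big)\le2b^jt.$$
By (1), $H_i(1+t)\lesssim b^{L-i}$, and so $K(1+t)\lesssim1$. Markov's inequality for $(1+t)^\xi$ yields
$$\mathbb P(\xi>s\,b^L)\le C\exp(-cs)\qquad(s\ge0). \tag{16}$$

**A lower bound on this tail.** Let $Z_j$ be the Galton–Watson process with offspring generating function $f$ and $Z_0=1$. The generating function $H_i/b^{L-i}$ is obtained by substituting $f_i$ into $zf'_{L-i}(z)/b^{L-i}$. The latter generates the size-biased law of $Z_{L-i}$, which stochastically dominates $Z_{L-i}$. Since $K$ is a mixture of the $H_i/b^{L-i}$, it follows that $\xi$ stochastically dominates $Z_L$.

For $j\le L$, the event $Z_j=D^j$ has probability at least $p_D^{D^j}$. On this event, $Z_L$ is a sum of $D^j$ independent copies of $Z_{L-j}$. Since $\mathbb EZ_s=b^s$ and $\mathbb EZ_s^2\lesssim b^{2s}$, the Paley–Zygmund inequality gives
$$\mathbb P\big(\xi\ge\tfrac12D^jb^{L-j}\big)\ge c\exp(-CD^j). \tag{17}$$

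**Large powers.** We claim that, for a sufficiently large $A=A(\epsilon,\phi,d)\ge16$,
$$\mathbb P(\xi>A\ell^2)\le\tfrac\epsilon2\,\tau(\ell). \tag{18}$$
If $A\ell^2\ge D^L$, the left side is zero. Otherwise, let $s=\ell^2b^{-L}\ge1$ and take the least $j$ with $D^j\ge16s$. Then $j\le L$ and $D^j\le16Ds$. The number $k_0=\frac12D^jb^{L-j}$ is at least $D^j/2$ and at least $b^L/2$. Hence $k_0\ge2\ell$ and $\ell^2/k_0\le2s$.

By (4), $\tau_k(\ell)$ is the probability of lying above $\ell$ after $k$ steps of a nearest neighbor walk that starts at $0$ and always steps up with probability at least $1/2$. This walk dominates simple random walk. The standard lower bound on binomial tails thus gives $\tau_k(\ell)\ge c\exp(-C\ell^2/k)$ for $k\ge2\ell$. Together with (17), this shows that $\tau(\ell)\ge c\exp(-Cs)$. By (16), the left side of (18) is at most $C\exp(-cAs)$. The claim follows.

**Small powers.** For $k\le A\ell^2$ and $j>\ell$, applying (5) $M\ell$ times gives $\mu_{k,j+2M\ell}\le\exp(-M/A)\mu_{k,j}$. Also $N_{j+2M\ell}\lesssim(2M+1)^{d-1}N_j$. Therefore
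$$\tau((2M+1)\ell)\le C(2M+1)^{d-1}\exp(-M/A)\,\tau(\ell)+\mathbb P(\xi>A\ell^2).$$
Choose $M$ large and use (18). ∎

**Lemma 5.** *For all $t,\epsilon\in(0,1)$ there is $t'>0$, depending only on $t,\epsilon,\phi,d$, with the following property. Suppose that $\rho\ge th$, and that $U$ has at most $n$ points and satisfies $R(x,x)>0$ almost everywhere. Then for $0<r\le t'h$, with $\nu_r$-probability at least $1-3\epsilon$,*
$$R(x,x')\ge\tfrac12\sqrt{R(x,x)R(x',x')}.$$

*Proof.* Let $\ell=\lceil A/h\rceil$, where $A\ge1/t$ is a large constant. Then $\ell\ge1/\rho$. We first show that
$$R(x,x)\ge\tau(\ell)/2\quad\text{outside a set of $\sigma$-measure at most }\epsilon. \tag{19}$$
We may assume that $\theta=\max_{j>\ell}\mu_j$ is positive. Let $\tilde K$ have eigenvalues $\min\{\mu_j,\theta\}$, and let $\tilde\Pi$ be the corresponding projection for $U$. Clearly $\tilde K(1)\ge\tau(\ell)$. By (5), all degrees $j\le\ell+1$ of one parity have $\mu_j\ge\theta$, so also $\tilde K(1)\gtrsim\theta\ell^d$.

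The quantity $R(x,x)=\min_\beta\|K_x-\sum_u\beta_uK_u\|^2$ is monotone in the kernel. Hence $R(x,x)\ge\tilde K(1)-\|\tilde\Pi\tilde K_x\|^2$. Since $\tilde\Pi$ has rank at most $n$,
$$\int\|\tilde\Pi\tilde K_x\|^2d\sigma\le n\theta\lesssim A^{-d}\tilde K(1).$$
Markov's inequality proves (19) for large $A$.

By Lemma 4, there is an integer $\ell'\le C_{t,\epsilon}/h$ with $\tau(\ell')\le\tau(\ell)/200$. Let $K_x^{\le}$ be the part of $K_x$ of harmonic degree at most $\ell'$. Set
$$\Psi(x)=(\mathrm{Id}-\Pi)K_x,\qquad\Psi_0(x)=(\mathrm{Id}-\Pi)K_x^{\le}.$$
Then $R(x,x')=\langle\Psi(x),\Psi(x')\rangle$ and $\|\Psi(x)-\Psi_0(x)\|^2\le\tau(\ell')$. At almost every point satisfying (19), the angle between $\Psi(x)$ and $\Psi_0(x)$ is thus at most $\arcsin(1/10)<1/4$. In particular, the polynomial map $\Psi_0$ is nonzero almost everywhere.

Let $G$ be a standard Gaussian vector in the finite-dimensional space $\mathcal H$. The function $x\mapsto\langle G,\Psi_0(x)\rangle$ has opposite signs at $x$ and $x'$ with probability $\angle(\Psi_0(x),\Psi_0(x'))/\pi$. On each great circle it is a trigonometric polynomial of degree at most $\ell'$, so it vanishes identically or has at most $2\ell'$ zeros.

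A pair from $\nu_r$ can be generated by choosing a great circle, an arc length $s\le\pi r/2$, and a uniform starting point. Given $G$, the circle and $s$, the endpoints have opposite signs with probability at most $\ell's/\pi$. By Fubini's theorem,
$$\mathbb E_{\nu_r}\angle(\Psi_0(x),\Psi_0(x'))\le\pi\ell'r/2.$$
For small $t'$, this angle is at most $1/2$ with probability at least $1-\epsilon$. If (19) also holds at both points, the angle between $\Psi(x)$ and $\Psi(x')$ is at most $1<\pi/3$. ∎

## E A Lower Bound at Every Depth

**Proposition 2.** *Define $r_*>0$ by $\kappa(r_*)=\Sigma$. There is $\delta=\delta(\phi,d)>0$ such that, under $P_\delta$, for all $n\ge2$ and every interpolating network with any learning rates,*
$$\mathcal E_{n,L}\gtrsim\min\{1,\;n\rho^d+nr_*^d\}.$$

*Proof.* Let $X_0$ be the test input, and write the output at $X_0$ as $\sum_{i=1}^nw_iY_i$. Given the inputs, its mean is $\delta S$, where $S=\sum_iw_iv(X_i)$.

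Apply the notation of Section C to $U=\{X_2,\dots,X_n\}$. Since the network interpolates, almost surely $R(x,x)>0$ for almost all $x\in\mathcal S^d$. Block inversion of the Gram matrix gives
$$w_1=w(X_0,X_1),\qquad S=g(X_0)+w_1\big(v(X_1)-g(X_1)\big),\qquad\text{where } w(x,x')=\frac{R(x,x')}{R(x',x')}.$$
For a constant $M$, call the ordered pair $(x,x')$ *good* if
$$w(x,x')>0,\qquad|g(x)|\le Mw(x,x'),\qquad|g(x')|\le M.$$
If $(X_0,X_1)$ is good, then $|S|\le(2M+1)w_1$.

Put $\epsilon=4^{-d-1}/10$. Fix $t_1\in(0,1)$ small enough that every cap of radius $t_1h$ has $\sigma_+$-measure at most $1/(8n)$. We may decrease $t_1$ below. We claim that there are $M=M(\phi,d)$ and a deterministic radius $r\le t_1h$ such that:

- $nr^d\gtrsim\min\{1,n\rho^d+nr_*^d\}$;
- for almost every $U$, with $\nu_r$-probability at least $1-5\epsilon$, one of $(x,x')$ and $(x',x)$ is good.

*Case $\rho\le t_1h$.* Take $r=\max\{\rho,\min\{r_*,t_1h\}\}$. The first property holds, and $\kappa(r)\ge\min\{1,\Sigma\}$. With probability at least $1-2\epsilon$, the bounds of Lemma 3 hold at both points. Then (9) and (10) give
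$$R(x,x')\ge c\,\kappa(r)-C_\epsilon\kappa(h)\ge(c-C_\epsilon t_1^\alpha)\kappa(r)\ge\tfrac c2\kappa(r)$$
for small $t_1$. Since $R(x',x')\le1$, we get $w(x,x')\gtrsim\min\{1,\Sigma\}$. By Lemma 3, the pair is good for large $M$.

*Case $\rho>t_1h$.* Take $r=\min\{t',t_1\}h$, with $t'$ given by Lemma 5 for $t=t_1$. Then $nr^d\gtrsim1$. With probability at least $1-5\epsilon$, the conclusion of Lemma 5 holds and, by (11), $|g|\le C_\epsilon$ at both points. Order the pair so that $R(x,x)\ge R(x',x')$. Then $w(x,x')\ge1/2$, and the pair is good for large $M$. This proves the claim.

Given $U$ and the event $\|X_0-X_1\|\le r$, the pair $(X_0,X_1)$ has law $\nu_r$ conditioned on $\mathcal S_+^d\times\mathcal S_+^d$. So one of its two orders is good with probability at least $1-5\epsilon\,4^{d+1}=1/2$. This law is symmetric, and hence $(X_0,X_1)$ is good with probability at least $1/4$. Given $(X_0,X_1)$, the probability that a point of $U$ lies within $r$ of $X_0$ is at most $1/8$.

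Let $E_i$ be the event that $X_i$ is the only training input within $r$ of $X_0$, that $w_i>0$, and that $|S|\le(2M+1)w_i$. We have shown that
$$\mathbb P(E_1)\ge\tfrac18\,\mathbb P(\|X_0-X_1\|\le r)\gtrsim r^d.$$
The events $E_i$ are disjoint and equally likely, so their union has probability $\gtrsim nr^d$.

Choose $\delta=\min\{1/2,t_0/(2M+1)\}$. On the union, $\delta|S|\le t_0\|w\|$. By (6), the output is then negative with conditional probability at least $t_0$. The Bayes prediction is $+1$, and a negative prediction costs excess risk $\delta v(X_0)\gtrsim1$. ∎

## F Proofs of Theorems 2 and 3 and Corollary 1

Here $\alpha=d$. Write $B=\Lambda n^{-2/d}\log n$, so that $\Delta=\Delta(n,\Lambda)=(1+B)^{-d/(d+2)}+1/\log n$.

*Proof of Theorem 3(a).* By the definition of $\Sigma$,
$$r_*^{-d-2}+\Lambda r_*^{-d}=\rho^{-d-2}\Sigma\lesssim n^{1+2/d}+\Lambda n\log n=n^{1+2/d}(1+B).$$
The first term on the left gives $nr_*^d\gtrsim(1+B)^{-d/(d+2)}$. If $B\ge1$, the second gives $nr_*^d\gtrsim1/\log n$. If $B<1$, the first bound is already $\gtrsim1$. Thus $nr_*^d\gtrsim\Delta$, and Proposition 2 applies. ∎

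*Proof of Theorem 3(b).* We may assume that $n$ is large and $B\ge1$, since otherwise $\Delta\gtrsim1$. Let $p$ be a bounded input density with respect to $\sigma$, and let $\eta(x)=\mathbb E[Y\mid X=x]$. Constants in this proof may depend on $\sup p$.

We have $\rho^d\le n^{-5/2}$. By (9) and (10), $0\le K(x,x')\lesssim\min\{1,(\rho/\|x-x'\|)^d\}$ on $\mathcal S_+^d$. The off-diagonal entries of the normalized Gram matrix $K_n$ therefore have expected sum
$$\lesssim n^2\rho^d\big(1+\log(1/\rho)\big)\lesssim n^{-1/2}\log n.$$
With probability $1-O(n^{-1/4}\log n)$, their sum is at most $n^{-1/4}$. In particular, the network interpolates. On this event, a Neumann series shows that $\beta=K_n^{-1}y^\top$ satisfies
$$\max_i|\beta_i-Y_i|\le2n^{-1/4}. \tag{20}$$

Fix a Lebesgue point $x$ of $p\eta$ in the interior of $\mathcal S^d_+$, with $p(x)\eta(x)>0$. The negative case is symmetric. Define $r$ by $nr^d=\Delta$, so that $\rho\le r\lesssim h$. Put
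$$\bar K(x')=\min\{K(x,x'),K(1-r^2/2)\},\qquad I=\int_{\mathcal S_+^d}\bar K\,d\sigma.$$
With probability $1-O(\Delta)$, no training input lies within $r$ of $x$. If (20) also holds, the output at $x$ is at least
$$T=\sum_{i=1}^n(Y_i-2n^{-1/4})\bar K(X_i).$$

By (9), (10) and the cap estimates, uniformly over $x\in\mathcal S^d_+$,
$$I\gtrsim\rho^{d+2}\Lambda\log n,\qquad\int_{\mathcal S^d_+}\bar K^2d\sigma\lesssim r^d\kappa(r)^2.$$
On $\mathcal S^d_+$, the function $\bar K$ is a positive mixture of indicators of caps centered at $x$. For fixed $s>0$, the caps of radius larger than $s$ have total weight at most $C_s\rho^{d+2}\Lambda=o(I)$. The Lebesgue point property thus gives
$$\mathbb ET=\big(p(x)\eta(x)+o(1)\big)nI.$$
Moreover, $\operatorname{Var}T\lesssim nr^d\kappa(r)^2=\Delta\,\kappa(r)^2$, and
$$\frac{\kappa(r)}{nI}\lesssim\frac1{B\Delta^{(d+2)/d}}+\frac1{\Delta\log n}\le\frac{1+B}B+1\le3.$$
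By Chebyshev's inequality, the prediction at $x$ differs from the Bayes prediction with probability at most $C_x\Delta$ for all large $n$. If $B\to\infty$, then $\Delta\to0$, and dominated convergence proves optimality.

Under $P_\delta$, the function $p\eta$ is bounded below by a positive constant on all of $\mathcal S_+^d$. Then $\mathbb ET\gtrsim nI$ uniformly in $x$, and the same argument gives $\mathcal E_{n,L}\lesssim\Delta$. ∎

*Proof of Theorem 2.* Standard training has $\Lambda\asymp L$. Theorem 3(a) gives the lower bound and the necessity of $L_n\log n/n^{2/d}\to\infty$. If $L\log n\ge n^{2/d}$ and $n$ is large, then $L\ge\frac5d\log_bn$, so Theorem 3(b) gives the upper bound and sufficiency. In the remaining cases $\Delta(n,L)\gtrsim1$, and the upper bound is trivial. ∎

*Proof of Corollary 1.* We have $\Delta(n,L)\le C\epsilon$. The second term of $\Delta$ forces $\log n\ge1/(C\epsilon)$. For $C\epsilon<1/2$, the first forces $L\ge n^{2/d}/\log n$, which is at least $n^{1/d}$ when $\epsilon$ is small. ∎

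## G Proof of Theorem 4

(a) If $\alpha>d$, then (10) gives $nr_j^d\kappa(r_j)\le(h/r_j)^{\alpha-d}\kappa(h)$ for $r_j\ge h$. Hence $\Sigma\lesssim\kappa(h)$ and $r_*\gtrsim h$. Apply Proposition 2.

(b) Let $\gamma=(\alpha+2)/d-1>0$. Since $d-2<\alpha<d$,
$$\Sigma\lesssim n\rho^{\alpha+2}(n^\gamma+L).$$
If $L_n/n^\gamma$ is bounded along a subsequence, then $\Sigma=O(\kappa(h))$ along it. By Proposition 2, the excess risk under $P_\delta$ does not tend to zero.

Otherwise $L_n/n^\gamma\to\infty$. Take uniform inputs, with label $-1$ on the cap of radius $s$ around $e$ and label $+1$ elsewhere. Choose $s\le1/(2\sqrt{d+1})$ small enough that the cap has $\sigma_+$-measure at most $1/4$.

Since $K(x,x')\lesssim(\rho/\|x-x'\|)^\alpha$ and $\alpha<d$, the off-diagonal entries of $K_n$ have expected sum $O(n^2a^{L_n})$. Thus (20) holds with probability tending to one.

Fix $x$ in the cap. Then $\langle x,x'\rangle\gtrsim1$ for all $x'\in\mathcal S_+^d$. By (9), with probability tending to one, the positively labeled examples contribute at least $cn\rho^{\alpha+2}L_n$ to the output, where $c$ does not depend on $s$.

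For a small constant $t$, with probability at least $9/10$ no training input lies within $th$ of $x$. The expected sum of $K(x,X_i)$ over negatively labeled examples outside that distance is
$$\lesssim n\int_{th}^{2s}\kappa(r)r^{d-1}dr\lesssim n\rho^{\alpha+2}\big(n^\gamma+L_ns^{d-\alpha}\big).$$
Fix $s$ sufficiently small. By Markov's inequality, the output at $x$ is positive with probability at least $1/2$ for all large $n$, uniformly over the cap. The Bayes label there is $-1$, so the excess risk stays bounded away from zero. ∎

## H Proof of Proposition 1

Let $\mathcal V_n$ be the finite-dimensional space of polynomials on $\mathcal S^d$ of degree at most $D^{L_n}$. The set of $w\in\mathcal V_n$ with $\sigma_+\{|w|<1\}\ge1/4$ is bounded. Otherwise, normalizing an unbounded sequence and passing to a limit would give a nonzero polynomial that vanishes on a set of positive measure.

This set is therefore uniformly Lipschitz. So there is $s_n>0$ with the following property: if $w\in\mathcal V_n$ takes the values $0$ and $1$ at points within distance $s_n$, then
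$$\sigma_+\{|w|\ge1\}>3/4. \tag{21}$$

Choose nested caps $A_1\supset A_2\supset\cdots$ in $\mathcal S^d_+$, with $A_n$ of diameter at most $s_n$. Let the inputs have the absolutely continuous law
$$\tfrac12\sigma_++\tfrac12\sum_{k\ge1}\big(k^{-1/2}-(k+1)^{-1/2}\big)\operatorname{Unif}(A_k),$$
and let $\mathbb E[Y\mid X=x]=\delta v(x)$. The cap $A_n$ has probability at least $n^{-1/2}/2$. With probability tending to one, it contains two training inputs $X_i$ and $X_j$.

The weight $w_i(x)$ of label $i$ belongs to $\mathcal V_n$ and satisfies $w_i(X_i)=1$ and $w_i(X_j)=0$. Hence it satisfies (21). The function $S(x)=\sum_kw_k(x)v(X_k)$ is the minimum norm interpolant of $v$. By (11), $|S|\le C$ on a set of $\sigma_+$-measure at least $3/4$.

Thus $\|w(x)\|\ge1$ and $|S(x)|\le C$ hold together for a test input with probability at least $1/4$. Take $\delta=\min\{1/2,t_0/C\}$. By (6), the prediction at each such input is $-1$ with probability at least $t_0$ over the labels, while the Bayes prediction is $+1$. Therefore $\liminf_n\mathcal E_{n,L_n}>0$. ∎
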